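\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\AC}{\operatorname{AC}}
\newcommand{\Lp}{\mathrm{L}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Da}{{}^C\!D^\alpha}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Fractional linear-quadratic problem via a Gramian]
{Value functional and feedback control in the fractional
linear-quadratic problem: a short proof via a Gramian}
\author{Claude}
\date{Autonomous unpublished manuscript}

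\begin{document}

\begin{abstract}
A quadratic cost is minimized on a finite interval along the motions of a
linear Caputo system of order $\alpha \in (1/2,1)$. The coefficients are
continuous, the state weights are positive semi-definite, and the control
weight is positive definite. Gomoyunov proved that the value functional is
given by an explicit formula, that it is a coinvariantly smooth solution of
the Hamilton--Jacobi--Bellman equation, and that a step-by-step feedback
procedure yields $\varepsilon$-optimal controls. A short proof of these
results is given under the same assumptions. It rests on a change of
variables that turns the system into a drift-free ordinary differential
equation in a Hilbert space. The proof also shows that the relative error of
the procedure tends to zero uniformly over all initial positions.
\end{abstract}

\maketitle

\section{Introduction}

One of the simplest linear-quadratic problems is to minimize
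$\|y(T)\|^2 + \int_t^T \langle u, Ru\rangle \rd\tau$ subject to
$\dot y = F(\tau) u$. Its value is $\langle y, \Pi(t) y\rangle$, where
\begin{equation}\label{intro}
  \Pi(t) = \Bigl(\Id + \int_t^T F(\tau) R(\tau)^{-1} F(\tau)^* \rd\tau\Bigr)^{-1}
\end{equation}
is the inverse of the identity plus a controllability Gramian. Solutions of
this kind are classical (see, e.g., \cite{BH}). In the present paper, we show
that the fractional linear-quadratic optimal control problem (FLQOCP) takes
this form in suitable variables, and we use this to simplify its theory.

The FLQOCP is a control problem for a weakly singular Volterra equation. For
such equations, Han, Lin, and Yong \cite{HLY}, developing an approach of
Pritchard and You \cite{PY}, expressed the optimal control in causal feedback
form through a family of Fredholm equations. Starting from there, Gomoyunov
\cite{G} wrote down an explicit functional $\varphi$ of the time and the motion
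history and proved two theorems about it. The first \cite[Theorem 4.3]{G} says
that $\varphi$ is a smooth solution of the Hamilton--Jacobi--Bellman (HJB)
equation with the fractional coinvariant ($ci$-) derivatives of \cite{GSIAM}.
The second \cite[Theorem 5.2]{G} says that $\varphi$ is the value functional
and that the associated time-discrete feedback is $\varepsilon$-optimal.
Optimal synthesis and differential games were subsequently treated by
Gomoyunov and Lukoyanov \cite{GL1,GL2}. Riccati-type equations for stochastic
Volterra systems are studied in, e.g., \cite{WYZ,HW,GW}.

We reprove both theorems of \cite{G} in full (Theorems \ref{thm_HJB} and
\ref{thm_control} below). To a position $(t,w)$ we attach the whole
uncontrolled continuation of the history $w$, weighted by the square roots of
the cost matrices. This is an element $y(t,w)$ of a fixed Hilbert space. It
satisfies $\dot y = Fu$ along motions, and it turns out that
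\begin{equation}\label{main}
  \varphi(t,w) = \langle y(t,w), \Pi(t) y(t,w)\rangle
  - \int_0^t \langle w(\tau), Q(\tau) w(\tau)\rangle \rd\tau .
\end{equation}
Both theorems come from differentiating this formula. Let us comment on what
is saved and on what is borrowed.

(i) In \cite{G}, smoothness of $\varphi$ is obtained from a calculus of
singular families of functions, with separate remainder estimates for each
integral operation (Section 4.5 and Appendices B and C there). Here, the
product rule suffices. The reason is that the singular kernel is a continuous
function of its second argument with values in $\Lp_2$. Moreover, the history
is kept inside $y$, so that the space does not change with $t$.

(ii) The Fredholm equation, whose solution is analyzed in
\cite[Appendix A]{G}, is solved in terms of $\Pi(t)$. The properties of the
solution are then read off a formula.

(iii) The error of the feedback procedure is bounded by a single inequality
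in $\Lp_2$. Neither a fractional Gronwall lemma nor compactness of a set of
motions is needed, and the resulting bound is uniform
(Corollary \ref{cor}).

(iv) Passing to a predicted motion is a familiar device in the theory of
positional control; for functional systems, see, e.g., \cite{LR}. The closest
precursor is the finite-dimensional \emph{informational image} of \cite{GACS},
which covers the case $Q = 0$ (see \cite[Remark 3.1]{G}), and we keep this name.
Closed-form solutions of operator Riccati equations similar to \eqref{intro},
evaluated on forward trajectories of Volterra processes, were used by Abi Jaber
\cite{AJ} and by Abi Jaber, Miller, and Pham \cite[Section 5]{AMP}. Our
contribution is the proof of the theorems of \cite{G} by these means.

No statement of \cite{G} is used in the proofs. Apart from standard analysis,
we quote only the facts needed to formulate the theorems: the basic properties
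of the Caputo derivative, the well-posedness of the system, and the existence
of its fundamental solution matrix.

Sections \ref{sec_notation} and \ref{sec_problem} fix the notation and the
problem. Section \ref{sec_HJB} deals with the HJB equation and
Section \ref{sec_control} with feedback control. Concluding comments are in
Section \ref{sec_conclusion}, and one known auxiliary lemma is reproved in
Appendix \ref{app}.

\section{Notation}\label{sec_notation}

Fix $n, m \in \mathbb{N}$, $T > 0$, and $\alpha \in (1/2,1)$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm
of any Hilbert space, and also $\|\cdot\|$ for operator norms. The adjoint is
marked by $*$, the identity is $\Id$, and $\vee$, $\wedge$ stand for maximum and
minimum. Continuity of operator-valued functions refers to the operator norm.
Integrals with values in a Banach space are Bochner integrals. By an absolutely
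continuous function we mean an indefinite integral; the product rule holds for
such functions.

Put $k(s) \doteq s^{\alpha-1}/\Gamma(\alpha)$ for $s > 0$ and $k(s) \doteq 0$
for $s \le 0$. For $t \in [0,T]$, the space $\AC^\alpha[0,t]$ consists of the
functions $x \colon [0,t] \to \R^n$ of the form
\[
  x(\tau) = x(0) + \int_0^t k(\tau-\xi) f(\xi) \rd\xi,
  \qquad f \in \Lp_\infty([0,t],\R^n).
\]
Such a function is continuous, and $f$ coincides almost everywhere with its
Caputo derivative $\Da x$ (see \cite[Theorem 2.4 and Remark 3.3]{SKM}).

A \emph{position} is a pair $(t,w)$ with $t \in [0,T]$ and
$w \in \AC^\alpha[0,t]$. The set $\cG$ of positions carries the metric
\[
  \dist\bigl((t,w),(t',w')\bigr) \doteq |t-t'|
  + \max_{\tau\in[0,T]} \|w(\tau\wedge t) - w'(\tau\wedge t')\|,
\]
and $\cG_0$ is its subset where $t < T$. The restriction of
$x \in \AC^\alpha[0,T]$ to $[0,t]$ is denoted by $x_t$. The mappings
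$t \mapsto (t,x_t)$ and $(t,w) \mapsto w(t)$ are continuous.

\section{Fractional linear-quadratic optimal control problem}
\label{sec_problem}

Let $A$, $B$, $Q$, $R$ be continuous matrix functions on $[0,T]$ of sizes
$n\times n$, $n\times m$, $n\times n$, $m\times m$, and let
$P \in \R^{n\times n}$. We assume throughout that $P$ and all $Q(\tau)$ are
symmetric positive semi-definite and that all $R(\tau)$ are symmetric positive
definite.

Given $(t,w) \in \cG$ and a \emph{control} $u \in \Lp_\infty([t,T],\R^m)$, there
is exactly one $x \in \AC^\alpha[0,T]$, called the \emph{motion}, such that
$x_t = w$ and
\begin{equation}\label{system}
  (\Da x)(\tau) = A(\tau) x(\tau) + B(\tau) u(\tau)
  \quad \text{for a.e. } \tau \in [t,T]
\end{equation}
(see \cite[Proposition 2.1]{GFCAA}). The FLQOCP consists in minimizing
\[
  J(t,w,u) \doteq \langle x(T), P x(T)\rangle
  + \int_t^T \bigl(\langle x(\tau), Q(\tau) x(\tau)\rangle
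  + \langle u(\tau), R(\tau) u(\tau)\rangle\bigr) \rd\tau .
\]
The \emph{value functional} is $\rho(t,w) \doteq \inf_u J(t,w,u)$, and $u$ is
\emph{$\varepsilon$-optimal} if $J(t,w,u) \le \rho(t,w) + \varepsilon$.

The continuation of a history $w$ with zero Caputo derivative is
\begin{equation}\label{a}
  a(\tau \mid t,w) \doteq w(0) + \int_0^t k(\tau-\xi) (\Da w)(\xi) \rd\xi
  \quad \forall \tau \in [0,T].
\end{equation}

\begin{lemma}\label{lem_a}
If $(t_i,w_i) \to (t,w)$ in $\cG$, then the functions $a(\cdot \mid t_i,w_i)$
are uniformly bounded and converge to $a(\cdot \mid t,w)$ at every point of
$[0,T]$.
\end{lemma}

This is a weak form of \cite[Lemma 3]{GDE}. A proof is included in
Appendix \ref{app}.

\section{Hamilton--Jacobi--Bellman equation and its solution}\label{sec_HJB}

We first recall the objects introduced in \cite{G} and state the theorem. The
change of variables and the proofs follow in Sections \ref{sec_image} and
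\ref{sec_proofs}.

\subsection{Cauchy problem for HJB equation}

A functional $\varphi \colon \cG \to \R$ is \emph{$ci$-smooth of order $\alpha$}
if it is continuous and there are continuous mappings
$\partial_t^\alpha\varphi \colon \cG_0 \to \R$ and
$\nabla^\alpha\varphi \colon \cG_0 \to \R^n$ such that, for any
$(t,w) \in \cG_0$ and any $x \in \AC^\alpha[0,T]$ with $x_t = w$,
\begin{equation}\label{ci}
  \varphi(t',x_{t'}) - \varphi(t,w)
  = \partial_t^\alpha\varphi(t,w)(t'-t)
  + \Bigl\langle \nabla^\alpha\varphi(t,w),
    \int_t^{t'} (\Da x)(\tau) \rd\tau \Bigr\rangle + o(t'-t)
\end{equation}
as $t' \to t^+$. The remainder may depend on $t$ and $x$. Taking $\Da x$
constant on $(t,T]$ shows that \eqref{ci} determines both derivatives. The
Hamiltonian of the FLQOCP is
\begin{equation}\label{H}
  H(t,x,s) \doteq \langle s, A(t)x\rangle + \langle x, Q(t)x\rangle
  - \tfrac14 \langle B(t)^\top s, R(t)^{-1} B(t)^\top s\rangle,
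  \qquad x, s \in \R^n .
\end{equation}
A \emph{solution of the Cauchy problem for the HJB equation} is a functional
$\varphi$ that is $ci$-smooth of order $\alpha$ and satisfies
\begin{align}
  \partial_t^\alpha\varphi(t,w) + H\bigl(t,w(t),\nabla^\alpha\varphi(t,w)\bigr)
  &= 0 && \forall (t,w) \in \cG_0, \label{HJB}\\
  \varphi(T,w) &= \langle w(T), P w(T)\rangle
  && \forall w \in \AC^\alpha[0,T]. \label{BC}
\end{align}

\subsection{Fredholm integral equation}

By \cite[Propositions 3.2 and 3.3]{GFCAA}, system \eqref{system} has a
\emph{fundamental solution matrix}. This is a continuous function
$\Phi(\tau,\xi) \in \R^{n\times n}$, $0 \le \xi \le \tau \le T$, such that the
kernel
\[
  \Psi(\tau,\xi) \doteq \frac{\Phi(\tau,\xi)}{(\tau-\xi)^{1-\alpha}}
  \ \text{ if } \tau > \xi,
  \qquad \Psi(\tau,\xi) \doteq 0 \ \text{ if } \tau \le \xi
\]
satisfies
\begin{equation}\label{Psi}
  \Psi(\tau,\xi) = k(\tau-\xi)\Id
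  + \int_0^T \Psi(\tau,\eta) A(\eta) k(\eta-\xi) \rd\eta
  \quad \forall \tau,\xi \in [0,T].
\end{equation}
For $\tau,\xi \in [0,T]$, put
\begin{equation}\label{K}
\begin{split}
  K(\tau,\xi) &\doteq B(\tau)^\top \Phi(T,\tau)^\top P \Phi(T,\xi) B(\xi)\\
  &\quad + (T-\tau)^{1-\alpha}(T-\xi)^{1-\alpha} B(\tau)^\top
  \int_0^T \Psi(\eta,\tau)^\top Q(\eta) \Psi(\eta,\xi) \rd\eta \, B(\xi).
\end{split}
\end{equation}

\begin{proposition}\label{prop_M}
For any $0 \le t \le \xi \le T$, the Fredholm equation
\begin{equation}\label{Fredholm}
  R(\tau) M(\tau,\xi \mid t)
  + \int_t^T \frac{K(\tau,\eta) M(\eta,\xi \mid t)}{(T-\eta)^{2-2\alpha}} \rd\eta
  = -K(\tau,\xi) R(\xi)^{-1} \quad \forall \tau \in [t,T]
\end{equation}
has a unique continuous solution $M(\cdot,\xi \mid t)$ with values in
$\R^{m\times m}$. The function $M$ is jointly continuous in $(\tau,\xi,t)$.
\end{proposition}

The proof is given in Section \ref{sec_proofs}.

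\subsection{Solution of Cauchy problem}

For $(t,w) \in \cG$, write $a = a(\cdot \mid t,w)$ and define the functions
$b = b(\cdot \mid t,w)$ on $[0,T]$ and $c$, $d$ on $[t,T]$ by
\begin{align}
  b(\tau) &\doteq a(\tau) + \int_t^T \Psi(\tau,\xi) A(\xi) a(\xi) \rd\xi,
  \label{b}\\
  c(\tau) &\doteq B(\tau)^\top \Bigl(\Phi(T,\tau)^\top P b(T)
  + (T-\tau)^{1-\alpha} \int_0^T \Psi(\xi,\tau)^\top Q(\xi) b(\xi) \rd\xi\Bigr),
  \label{c}\\
  d(\tau) &\doteq R(\tau)^{-1} c(\tau)
  + \int_t^T \frac{M(\tau,\xi \mid t) c(\xi)}{(T-\xi)^{2-2\alpha}} \rd\xi .
  \label{d}
\end{align}
Note that $b = w$ on $[0,t]$. The functional of \cite{G} is
\begin{equation}\label{phi}
  \varphi(t,w) \doteq \langle b(T), P b(T)\rangle
  + \int_t^T \langle b(\tau), Q(\tau) b(\tau)\rangle \rd\tau
  - \int_t^T \frac{\langle c(\tau), d(\tau)\rangle}{(T-\tau)^{2-2\alpha}} \rd\tau .
\end{equation}

\begin{theorem}\label{thm_HJB}
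Under the assumptions of Sections \ref{sec_notation} and \ref{sec_problem},
functional \eqref{phi} is $ci$-smooth of order $\alpha$ and satisfies
\eqref{HJB} and \eqref{BC}. Moreover,
\begin{equation}\label{gradient}
  B(t)^\top \nabla^\alpha\varphi(t,w) = \frac{2 R(t) d(t)}{(T-t)^{1-\alpha}}
  \quad \forall (t,w) \in \cG_0 .
\end{equation}
\end{theorem}

\subsection{Informational image and Gramian}\label{sec_image}

Consider the Hilbert space $\cY \doteq \R^n \times \Lp_2([0,T],\R^n)$. For a
square integrable function $v \colon [0,T] \to \R^n$, defined at every point,
put
\[
  Cv \doteq \bigl(P^{1/2} v(T),\ Q(\cdot)^{1/2} v(\cdot)\bigr) \in \cY .
\]
Define the \emph{informational image} of a position $(t,w)$ and, for
$\xi \in [0,T)$, an operator $G(\xi) \colon \R^n \to \cY$ by
\[
  y(t,w) \doteq C\, b(\cdot \mid t,w), \qquad
  G(\xi) s \doteq C\bigl(\Psi(\cdot,\xi) s\bigr).
\]

\begin{lemma}\label{lem_y}
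{\rm (a)} The function $(T-\xi)^{1-\alpha} G(\xi)$ extends to a continuous
function on $[0,T]$.

{\rm (b)} The mapping $y \colon \cG \to \cY$ is continuous.

{\rm (c)} For any $x \in \AC^\alpha[0,T]$ and any $t \in [0,T]$,
\begin{equation}\label{y}
  y(t,x_t) = Cx - \int_t^T G(\xi)\bigl((\Da x)(\xi) - A(\xi) x(\xi)\bigr) \rd\xi .
\end{equation}
\end{lemma}

\begin{proof}
(a) The first component of this function is $P^{1/2}\Phi(T,\xi)$. For the
second one, write
$\Psi(\tau,\xi) = \Gamma(\alpha)\Phi(\tau\vee\xi,\xi)\, k(\tau-\xi)$. The factor
$\Phi(\tau\vee\xi,\xi)$ is uniformly continuous on $[0,T]^2$. Since
$\alpha > 1/2$, we have $k \in \Lp_2(-T,T)$, and translations are continuous in
$\Lp_2$. Hence, $\xi \mapsto \Psi(\cdot,\xi)$ is continuous from $[0,T]$ to
$\Lp_2$, which proves (a).

(b) By (a), $G$ is integrable. For $f \in \Lp_\infty([t,T],\R^n)$, pairing with
an element of $\cY$ and using Fubini's theorem gives
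\begin{equation}\label{Fubini}
  C \int_t^T \Psi(\cdot,\xi) f(\xi) \rd\xi = \int_t^T G(\xi) f(\xi) \rd\xi .
\end{equation}
Thus, $y(t,w) = Ca + \int_t^T G(\xi) A(\xi) a(\xi) \rd\xi$, and (b) follows from
Lemma \ref{lem_a} by dominated convergence.

(c) Let $a$ and $b$ correspond to $(t,x_t)$. By \eqref{a},
$x(\eta) - a(\eta) = \int_t^T k(\eta-\xi)(\Da x)(\xi) \rd\xi$, which vanishes for
$\eta \le t$. Multiply \eqref{Psi} by $(\Da x)(\xi)$ and integrate over
$\xi \in [t,T]$. By Fubini's theorem and \eqref{b}, for every $\tau \in [0,T]$,
\begin{align*}
  \int_t^T \Psi(\tau,\xi)(\Da x)(\xi) \rd\xi
  &= x(\tau) - a(\tau)
  + \int_t^T \Psi(\tau,\eta) A(\eta)\bigl(x(\eta) - a(\eta)\bigr) \rd\eta\\
  &= x(\tau) - b(\tau) + \int_t^T \Psi(\tau,\eta) A(\eta) x(\eta) \rd\eta .
\end{align*}
Applying $C$ and using \eqref{Fubini}, we arrive at \eqref{y}.
\end{proof}

For $\tau \in [0,T)$, put $F(\tau) \doteq G(\tau) B(\tau)$ and
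$L(\tau) \doteq R(\tau)^{-1} F(\tau)^*$. By Lemma \ref{lem_y}(a), these functions
are continuous on $[0,T)$, and there is $\mu > 0$ such that
\begin{equation}\label{mu}
  \|F(\tau)\| \vee \|L(\tau)\| \le \mu (T-\tau)^{\alpha-1}
  \quad \forall \tau \in [0,T).
\end{equation}
This bound is square integrable, so the \emph{Gramian}
\[
  W(t) \doteq \int_t^T F(\tau) R(\tau)^{-1} F(\tau)^* \rd\tau
\]
is a bounded, self-adjoint, nonnegative operator on $\cY$. It is continuous in
$t \in [0,T]$ and continuously differentiable in $t \in [0,T)$. Consequently,
$\Pi(t) \doteq (\Id + W(t))^{-1}$ exists and has the same properties, and
\begin{equation}\label{Pi}
  \|\Pi\| \le 1, \qquad \Pi W = W \Pi = \Id - \Pi, \qquad
  \dot\Pi = \Pi F L \Pi .
\end{equation}
By \eqref{mu}, $\dot\Pi$ is integrable, so $\Pi$ is absolutely continuous on
$[0,T]$. Finally, put
\[
  p(t,w) \doteq \Pi(t) y(t,w) \quad \forall (t,w) \in \cG .
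\]

\subsection{Proofs of Proposition \ref{prop_M} and Theorem \ref{thm_HJB}}
\label{sec_proofs}

Let $E(\tau)$ be the continuous extension of $(T-\tau)^{1-\alpha} F(\tau)$ to
$[0,T]$, that is,
\[
  E(\tau) u = \bigl(P^{1/2}\Phi(T,\tau) B(\tau) u,\
  (T-\tau)^{1-\alpha} Q(\cdot)^{1/2} \Psi(\cdot,\tau) B(\tau) u\bigr)
  \quad \forall u \in \R^m .
\]
Then the definitions of $K$, $c$, and $W$ read
\begin{equation}\label{factor}
  K(\tau,\xi) = E(\tau)^* E(\xi), \quad c(\tau) = E(\tau)^* y(t,w), \quad
  W(t) = \int_t^T \frac{E(\eta) R(\eta)^{-1} E(\eta)^*}{(T-\eta)^{2-2\alpha}} \rd\eta .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop_M}]
By \eqref{factor}, a continuous solution of \eqref{Fredholm} has the form
$M(\tau,\xi \mid t) = -R(\tau)^{-1} E(\tau)^* Z$, where
\[
  Z \doteq E(\xi) R(\xi)^{-1}
  + \int_t^T \frac{E(\eta) M(\eta,\xi \mid t)}{(T-\eta)^{2-2\alpha}} \rd\eta
  = E(\xi) R(\xi)^{-1} - W(t) Z .
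\]
Hence, necessarily,
\begin{equation}\label{M}
  M(\tau,\xi \mid t) = -R(\tau)^{-1} E(\tau)^* \Pi(t) E(\xi) R(\xi)^{-1}.
\end{equation}
Conversely, this function is jointly continuous, and it turns the left-hand
side of \eqref{Fredholm} into
$-E(\tau)^* (\Id + W(t)) \Pi(t) E(\xi) R(\xi)^{-1} = -K(\tau,\xi) R(\xi)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_HJB}]
Fix $(t,w) \in \cG$ and write $y = y(t,w)$, $p = p(t,w)$. Substituting
\eqref{factor} and \eqref{M} into \eqref{d} and using \eqref{Pi}, we get
\begin{equation}\label{dp}
  d(\tau) = R(\tau)^{-1} E(\tau)^* \bigl(\Id - \Pi(t) W(t)\bigr) y
  = R(\tau)^{-1} E(\tau)^* p .
\end{equation}
Therefore, the last integral in \eqref{phi} equals
$\langle y, W(t) p\rangle = \|y\|^2 - \langle y, \Pi(t) y\rangle$. Since $b = w$
on $[0,t]$, the first two terms in \eqref{phi} add up to
$\|y\|^2 - \int_0^t \langle w, Qw\rangle \rd\tau$. This proves formula
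\eqref{main}. In particular, $\varphi$ is continuous on $\cG$ by
Lemma \ref{lem_y}(b). Condition \eqref{BC} is immediate from \eqref{phi}.

Define a continuous mapping $S \colon \cG_0 \to \R^n$ by
$S(t,w) \doteq 2 G(t)^* p(t,w)$, so that
\begin{equation}\label{BS}
  B(t)^\top S(t,w) = 2 F(t)^* p(t,w) = 2 R(t) L(t) p(t,w).
\end{equation}
Let $x \in \AC^\alpha[0,T]$. By \eqref{main}, \eqref{y}, and \eqref{Pi}, the
function $\tau \mapsto \varphi(\tau,x_\tau)$ is absolutely continuous on
$[0,T]$. With $p$ and $S$ evaluated at $(\tau,x_\tau)$ and the other functions
at $\tau$, the product rule gives, for a.e. $\tau$,
\begin{equation}\label{chain}
\begin{split}
  \frac{\mathrm{d}}{\mathrm{d}\tau}\varphi(\tau,x_\tau)
  &= \langle S, \Da x - Ax\rangle + \langle Lp, RLp\rangle - \langle x, Qx\rangle\\
  &= \langle S, \Da x\rangle - H(\tau,x,S).
\end{split}
\end{equation}
The second equality follows from \eqref{H} and \eqref{BS}.

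Now suppose that $t < T$ and $x_t = w$, and integrate \eqref{chain} over
$[t,t']$. The functions $S(\tau,x_\tau)$ and $H(\tau,x(\tau),S(\tau,x_\tau))$ are
continuous at $\tau = t$, and $\Da x$ is essentially bounded. Hence, \eqref{ci}
holds with
\[
  \nabla^\alpha\varphi(t,w) = S(t,w), \qquad
  \partial_t^\alpha\varphi(t,w) = -H\bigl(t,w(t),S(t,w)\bigr).
\]
Both mappings are continuous on $\cG_0$, and they satisfy \eqref{HJB}. Equality
\eqref{gradient} follows from \eqref{BS} and from \eqref{dp} at $\tau = t$.
\end{proof}

\begin{remark}
The symmetry of $M$ and its differentiability in $t$, established in
\cite[Proposition 4.2]{G}, were not needed. They are visible from \eqref{M} and
\eqref{Pi}, which give $M(\tau,\xi \mid t)^\top = M(\xi,\tau \mid t)$ and, for
$t < T$, the formula of Bellman--Krein type
\[
  \partial_t M(\tau,\xi \mid t)
  = -(T-t)^{2\alpha-2} M(\tau,t \mid t) R(t) M(t,\xi \mid t).
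\]
\end{remark}

\section{Optimal feedback control}\label{sec_control}

In view of \eqref{BS}, the positional strategy of \cite{G} can be written as
\[
  U^\circ(t,w) \doteq -\tfrac12 R(t)^{-1} B(t)^\top \nabla^\alpha\varphi(t,w)
  = -L(t) p(t,w) \quad \forall (t,w) \in \cG_0 .
\]
It is applied step by step. Let $(t,w) \in \cG_0$ and $\vartheta \in (t,T)$, and
let $\Delta$ be a partition $t = \tau_1 < \dots < \tau_{\ell+1} = \vartheta$ with
$\diam(\Delta) \doteq \max_j (\tau_{j+1} - \tau_j)$. A piecewise constant control
$u^\circ = u^\circ(\cdot \mid t,w,\vartheta,\Delta)$ and its motion $x^\circ$ from
$(t,w)$ are built recursively by
\begin{equation}\label{procedure}
  u^\circ \doteq U^\circ(\tau_j,x^\circ_{\tau_j}) \ \text{ on } [\tau_j,\tau_{j+1}),
  \quad j = 1,\dots,\ell, \qquad
  u^\circ \doteq 0 \ \text{ on } [\vartheta,T].
\end{equation}

\begin{theorem}\label{thm_control}
Under the assumptions of Sections \ref{sec_notation} and \ref{sec_problem},
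$\rho = \varphi$ on $\cG$. Moreover, for any $(t,w) \in \cG_0$ and any
$\varepsilon > 0$, there is $\delta > 0$ such that the control
$u^\circ(\cdot \mid t,w,\vartheta,\Delta)$ is $\varepsilon$-optimal whenever
\begin{equation}\label{fine}
  T - \vartheta \le \delta, \qquad \diam(\Delta) \le \delta .
\end{equation}
\end{theorem}

This contains \cite[Theorem 5.2]{G}, where $\vartheta$ ranges over an interval
$[\vartheta^\circ,T)$ and the bound on $\diam(\Delta)$ is allowed to depend on
$\vartheta$.

\begin{proof}
For $t = T$, the equality $\rho = \varphi$ is \eqref{BC}. Let $(t,w) \in \cG_0$,
and let $\|\cdot\|_2$ be the $\Lp_2$ norm over $[t,T]$. For a control $u$ with
motion $x$, put
\[
  p(\tau) \doteq p(\tau,x_\tau), \qquad
  e(\tau) \doteq u(\tau) - U^\circ(\tau,x_\tau) = u(\tau) + L(\tau) p(\tau).
\]
Since $p(\cdot)$ is continuous on $[t,T]$, we have $\|e\|_2 < \infty$ by
\eqref{mu}. By \eqref{system} and \eqref{BS}, the right-hand side of
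\eqref{chain} equals
$\langle e, Re\rangle - \langle u, Ru\rangle - \langle x, Qx\rangle$. Integrating
over $[t,T]$ and using \eqref{BC}, we obtain
\begin{equation}\label{square}
  J(t,w,u) = \varphi(t,w) + \int_t^T \langle e(\tau), R(\tau) e(\tau)\rangle \rd\tau .
\end{equation}
Thus, $\rho \ge \varphi$, and it remains to show that $\|e\|_2$ is small for
$u = u^\circ$.

By \eqref{mu}, the $\Lp_2$ norms of $F$ and $L$ over any subinterval of $[0,T]$
of length at most $s$ do not exceed
$\lambda(s) \doteq \mu s^{\alpha-1/2}/\sqrt{2\alpha-1}$. By \eqref{y} and
\eqref{Pi}, we have $\dot p = \Pi F L p + \Pi F u = \Pi F e$. Hence, by the
Cauchy--Schwarz inequality,
\begin{equation}\label{increment}
  \|p(\tau) - p(\xi)\| \le \lambda(\tau-\xi) \|e\|_2,
  \qquad t \le \xi \le \tau \le T .
\end{equation}

Now let $u = u^\circ$ and assume \eqref{fine}. Let $\sigma(\tau)$ be the largest
node of $\Delta$ not exceeding $\tau$, so that
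$0 \le \tau - \sigma(\tau) \le \delta$ on $[t,T]$. Put
$L_\Delta(\tau) \doteq L(\sigma(\tau))$ for $\tau < \vartheta$ and
$L_\Delta(\tau) \doteq 0$ for $\tau \ge \vartheta$. Then
\[
  \|L - L_\Delta\|_2 \le \omega(\delta) \doteq \lambda(\delta)
  + \Bigl(\int_0^T \max_{(\tau-\delta)\vee 0 \le \xi \le \tau}
  \|L(\tau) - L(\xi)\|^2 \rd\tau\Bigr)^{1/2}.
\]
The integrand is at most $4\mu^2 (T-\tau)^{2\alpha-2}$ and tends to zero as
$\delta \to 0^+$ for each $\tau < T$. So $\omega(\delta) \to 0$ by dominated
convergence. Rule \eqref{procedure} says that
$u^\circ(\tau) = -L_\Delta(\tau) p(\sigma(\tau))$, that is,
\begin{equation}\label{split}
  e(\tau) = \bigl(L(\tau) - L_\Delta(\tau)\bigr) p(\sigma(\tau))
  + L(\tau)\bigl(p(\tau) - p(\sigma(\tau))\bigr).
\end{equation}
Together with \eqref{increment}, this gives
\[
  \|e\|_2 \le \omega(\delta)\bigl(\|p(t)\| + \lambda(T)\|e\|_2\bigr)
  + \lambda(T)\lambda(\delta)\|e\|_2
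  \le \omega(\delta)\|p(t)\| + 2\lambda(T)\omega(\delta)\|e\|_2 .
\]
If $4\lambda(T)\omega(\delta) \le 1$, it follows that
$\|e\|_2 \le 2\omega(\delta)\|p(t)\|$. With
$\mu_R \doteq \max_{\tau\in[0,T]} \|R(\tau)\|$, identity \eqref{square} then yields
\begin{equation}\label{final}
  \varphi(t,w) \le \rho(t,w) \le J(t,w,u^\circ)
  \le \varphi(t,w) + 4\mu_R\, \omega(\delta)^2 \|p(t,w)\|^2 .
\end{equation}
Since $\omega(\delta) \to 0$, both assertions follow.
\end{proof}

The same estimate controls the relative error at all positions at once.

\begin{corollary}\label{cor}
For any $\varepsilon > 0$, there is $\delta > 0$ such that
$J(t,w,u^\circ) \le (1+\varepsilon)\rho(t,w)$ for all $(t,w) \in \cG_0$ and all
$\vartheta$, $\Delta$ satisfying \eqref{fine}.
\end{corollary}

\begin{proof}
Let $h \doteq (0, Q^{1/2} w) \in \cY$, with $w$ extended by zero to $(t,T]$.
Since $\Psi(\tau,\xi) = 0$ for $\tau \le \xi$, we have $L(\xi) h = 0$ for
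$\xi \in [t,T)$. Thus, \eqref{increment} and \eqref{split} remain true with
$p(\cdot) - h$ in place of $p(\cdot)$, and so \eqref{final} holds with
$\|p(t,w) - h\|^2$ in place of $\|p(t,w)\|^2$. Further, $W(t) h = 0$ and
$\Pi(t) h = h$. At the position $(t,w)$, this gives
$\langle p, h\rangle = \langle y, h\rangle = \|h\|^2$, and, by \eqref{main},
\[
  \|p - h\|^2 = \|p\|^2 - \|h\|^2
  \le \langle p, (\Id + W(t)) p\rangle - \|h\|^2 = \varphi(t,w) = \rho(t,w).
\]
As $\lambda$ and $\omega$ do not depend on the position, the claim follows.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

In the variable $y$, the FLQOCP is a drift-free problem with a terminal state
cost, and the single operator $\Pi(t) = (\Id + W(t))^{-1}$ gives the Fredholm
solution \eqref{M}, the value functional \eqref{main}, and the strategy
$U^\circ$. The fractional nature of the system enters only through
Lemmas \ref{lem_a} and \ref{lem_y}. The restriction $\alpha > 1/2$, also imposed
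in \cite{G}, is what makes $G(\xi)$ take values in $\cY$ and the Gramian finite.
The case $\alpha \le 1/2$ is not covered.

\appendix

\section{Proof of Lemma \ref{lem_a}}\label{app}

We express $a(\tau \mid t,w)$ as an average of values of $w$; for
representations of this kind, cf. \cite[Section 4]{GFCAA}. Let $\nu$ be the
probability measure on $(0,\infty)$ with density proportional to
$r^{-\alpha}(1+r)^{-1}$. For $\zeta > 0$, the substitution
$q = (1+\zeta) r/(\zeta - r)$ maps $(0,\zeta)$ onto $(0,\infty)$, and
\[
  \frac{\mathrm{d}q}{q^\alpha (1+q)}
  = \frac{(\zeta-r)^{\alpha-1}}{(1+\zeta)^{\alpha-1}}\,
    \frac{\mathrm{d}r}{r^\alpha (1+r)} .
\]
Hence, $\int k(\zeta - r)\,\nu(\mathrm{d}r) = k(1+\zeta)$. Taking
$\zeta = (t-\xi)/(\tau-t)$ and using the homogeneity of $k$, we get
\[
  \int_0^\infty k\bigl(t - r(\tau-t) - \xi\bigr)\,\nu(\mathrm{d}r) = k(\tau-\xi),
  \qquad \xi < t < \tau .
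\]
Put $\bar w(\eta) \doteq w((\eta\vee 0)\wedge t)$ for $\eta \in \R$. For
$\eta \le t$, we have
$\bar w(\eta) = w(0) + \int_0^t k(\eta-\xi)(\Da w)(\xi) \rd\xi$. Therefore,
\[
  a(\tau \mid t,w)
  = \int_0^\infty \bar w\bigl((\tau\wedge t) - r(\tau - (\tau\wedge t))\bigr)
  \,\nu(\mathrm{d}r) \quad \forall \tau \in [0,T].
\]
Indeed, for $\tau > t$ this follows from \eqref{a} by Fubini's theorem, and for
$\tau \le t$ both sides equal $w(\tau)$. If $(t_i,w_i) \to (t,w)$, then
$t_i \to t$, and $\bar w_i$ converges uniformly on $\R$ to the bounded continuous
function $\bar w$. The integrands are thus uniformly bounded and converge
pointwise, and the lemma follows by dominated convergence. \qed

\end{document}
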